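# WHEN PROTECTION SPREADS: UNDOING LOCK-IN FROM ONE PATCH IN WORLD MODELS WITH A TRACKED CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint training can lock a world model onto a nuisance even when the decision state would be easier to predict. The usual remedy is an auxiliary loss applied to all of the data. How much of the world needs it? We study encoders and predictors that combine fixed nonlinear features, with weights depending on a slowly drifting context. The model already tracks this context, and the other dynamics do not depend on it. We analyze the population loss in a small-step limit, assuming that it is analytic, confining, and strongly convex in the predictor weights. On smooth convex context domains, any protection that escapes every trap when applied everywhere also works when applied on one patch. A bounded number of such pulses, combined with slightly perturbed gradient flow, reaches the global minimum of the loss from every initial state. The number, duration, and radius of the pulses do not depend on the size of the domain, whereas crossing a barrier with uniform protection costs in proportion to its volume. The dynamics need not be linear, symmetric, or diagonalizable. For two competing modes on any noncompact homogeneous context space, we also find the exact recoverability boundary for finite budgets. It is zero precisely when the space has no spectral gap.

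## 1 INTRODUCTION

A predictive world model can lose the decision state for two reasons. Its objective may prefer a nuisance (Sobal et al., 2022), or the objective may prefer the decision state while training fails to find it. Anonymous (2027) isolate the second failure. In their modal model, a weakly represented feature trains its predictor slowly, and the unfitted predictor pushes the feature further down. They compute the boundary beyond which a bounded intervention fails, and they leave open whether nonlinear models share it.

A modal encoder makes one choice for the whole world. A nonlinear encoder can choose differently in different places, keeping an object's state under one lighting condition and the background under another. Prediction ties these choices together, because consecutive frames come from nearby conditions. It may therefore be possible to repair the representation in one place and let training carry the repair elsewhere. This would matter because protection often uses expensive data, such as several action branches from a common state.

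We ask how much of the world must be protected. Our setting is a small-step population model with a tracked context, described in Section 3. When the context ranges over a convex domain, one patch of bounded radius is enough, however large the domain is. Two facts drive the proof. A pulse of protection on the patch brings the total loss below that of the current trap. Training can then stall only at a representation that is the same in every context, so the next stall is better everywhere.

Geometry decides whether such a repair spreads. Consider one decision mode and one nuisance mode. Let $a$ be the decision mode's advantage in innovation cost, $\mu$ the squared difference between their dynamics coefficients, and $D$ the variance rate of the context. A shared encoder stays locked whenever $a<\mu$. With context-dependent weights, a finite budget recovers the whole space above a threshold $a_c$ and fails below it. In flat and hyperbolic space,

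$$a_c(\mathbb R^k)=0,\qquad a_c(\mathbb H^k)=(k-1)\sqrt{D\mu}\quad\text{when } D(k-1)^2\le4\mu. \tag{1}$$

**Contributions.**

- **Global recovery from one patch.** Under assumptions (A1)–(A3) below, on smooth convex domains, we reach a global minimizer from every initial state with a budget independent of the domain. The latent dimension, feature dictionary, and learning rates are arbitrary.
- **Converses.** Uniform protection pays in proportion to volume to cross a barrier. Every protection pays in proportion to volume to replace a global optimum by a strictly worse representation.
- **An exact geometric boundary.** For two modes on a noncompact homogeneous space, we characterize $a_c$ and bound it by the Cheeger constant and the spectral gap. Above it, a single pulse spreads at linear speed.

## 2 Related Work

**Optima and dynamics of predictive learning.** Identifiability results describe the global optima of joint-embedding objectives (Klindt et al., 2026; Zhang et al., 2026), and counterexamples show that these optima can omit useful information (Sobal et al., 2022; Xu, 2026). Analyses of self-predictive training use one instantly fitted linear predictor, or one per action, and assume symmetric transitions or a positive real spectrum (Tang et al., 2023; Khetarpal et al., 2024; Voelcker et al., 2024). The closest work is Anonymous (2027), from which we take the question and the modal scores. Its boundary concerns two modes and weights shared across all states.

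**Spatial coupling.** The idea of spreading a good solution from a seed comes from nucleation, and from threshold saturation in coding theory (Kudekar et al., 2011). Yedla et al. (2012) treat monotone recursions. Takeuchi et al. (2013) treat vector-valued continuum systems whose entire boundary is held at the optimum. Caltagirone et al. (2014) study seed cost in a scalar Curie–Weiss chain. Our recovery theorem uses a temporary interior seed and needs no monotonicity. The coupling is also not designed: it arises from the prediction loss.

**Reaction–diffusion equations.** Invasion from a large seed is classical for scalar equations (Aronson & Weinberger, 1978), including on hyperbolic space (Matano et al., 2015). Energy methods give propagation for radial scalar solutions (Muratov & Zhong, 2017) and for gradient systems on the line (Risler, 2008). Nonconstant equilibria on convex domains are unstable for scalar equations (Casten & Holland, 1978; Matano, 1979) and for gradient systems (Jimbo & Morita, 1994). Proposition 2 adapts that argument. What we add is its combination with localized pulses to obtain a domain-independent budget, and the boundary for the encoder–predictor system on general homogeneous spaces.

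## 3 PROBLEM SETUP

The state is $(c,x)$. The context $c$ lies in a bounded domain $\Omega\subset\mathbb R^k$ with smooth boundary, and $x=(q,n)$ contains decision and nuisance variables. In the data, $c$ is uniform and independent of the state–action pair $(x,u)$, whose law has compact support. One frame later,

$$c'=c+\delta\sqrt D\,\zeta,\qquad x'=x+\delta\big(b(x,u)+\sigma(x,u)\xi\big). \tag{2}$$

Here $D>0$, and $b,\sigma$ are bounded. The noises $\zeta,\xi$ are bounded, centered, of identity covariance, and independent of each other and of $(c,x,u)$.

The latent is $(c,z)$ with $z=W(c)\psi(x)\in\mathbb R^d$, where $\psi$ is any finite dictionary of smooth, centered, orthonormal features. The predictor outputs $z+\delta\,\phi(c)g(z,u)$ for a second finite dictionary $g$. We write $Y=(W,\phi)$ and use Frobenius norms. For smooth weights,

$$\delta^{-1}(z'-z)=\sqrt D\,(\zeta\cdot\nabla W)\psi+W\partial\psi\,(b+\sigma\xi)+o(1).$$

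Divide the mean squared prediction error by $\delta^2$, let $\delta\to0$, and add a marginal regularizer $\mathcal R$ and a ridge. Up to the factor $|\Omega|$, the result is

$$\mathcal L(Y)=\int_\Omega D|\nabla W|^2+\ell(W,\phi)\,dc, \tag{3}$$

$$\ell(W,\phi)=\mathbb E|W\partial\psi\,\sigma|^2+\mathbb E|W\partial\psi\,b-\phi\,g(W\psi,u)|^2+\mathcal R(W)+\lambda_P|\phi|^2. \tag{4}$$

Our theorems concern this limiting loss. The function $\ell$ is the loss of the *shared model*, whose weights do not depend on $c$. We use only the following properties, on a box $\mathcal K=\{|W|\le r_E,\ |\phi|\le r_P\}$.

- **(A1)** $\ell$ is real analytic near $\mathcal K$.
- **(A2)** $\nabla_\phi^2\ell\succeq\kappa I$ on $\mathcal K$ for some $\kappa>0$.
- **(A3)** On $\mathcal K$, $\langle\nabla_W\ell,W\rangle>0$ when $|W|=r_E$, and $\langle\nabla_\phi\ell,\phi\rangle>0$ when $|\phi|=r_P$.

These hold for every world of the form (2) with affine, bilinear, or tanh predictor features, the penalty $\mathcal R=\lambda_R|WW^\top-I|^2$, and $\lambda_R,\lambda_P>0$ (Section 8.1).

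A *state* is an element of $H^1\times L^2$ with values in $\mathcal K$. Training under a protective force $G$ follows

$$\partial_tW=\eta_E(2D\Delta W-\nabla_W\ell)+G,\qquad \partial_t\phi=-\eta_P\nabla_\phi\ell, \tag{5}$$

with the Neumann condition for $W$. We consider forces that keep the state in $\mathcal K$. The *budget* is $\mathcal C=\iint|G|^2\,dc\,dt$.

Let $\ell_*=\min_{\mathcal K}\ell$. A *trap* is a point $Y_0\in\mathcal K$ with $\nabla\ell(Y_0)=0$, $\nabla^2\ell(Y_0)\succeq0$, and $\ell(Y_0)>\ell_*$. By analyticity, $\ell$ takes a finite number $N$ of values on traps. We identify points of $\mathcal K$ with constant states.

## 4 HOW A LOCAL REPAIR BECOMES GLOBAL

An exact solution shows why context changes the selection dynamics. Take a scalar latent with normalized weights $|w|=1$, and modes with dynamics coefficients $\rho_i$ and innovation costs $\nu_i$. A fitted latent predictor has coefficient $\bar\rho=\sum_iw_i^2\rho_i$. On the line, projected training is

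$$\partial_tw=2\eta_E(I-ww^\top)\big[D\,\partial_c^2w-\operatorname{diag}\big(\nu_i+(\rho_i-\bar\rho)^2\big)w\big]. \tag{6}$$

**Proposition 1** (Context cancels predictor mismatch)**.** *For any number of modes and any nonzero vector $A$, the normalized profile*

$$w_i(c,t)\ \propto\ A_i\exp\big(\rho_ic/\sqrt D-2\eta_E\nu_it\big)$$

*solves (6).*

**Remark (what cancels).** Along these solutions, each context ranks the modes by innovation cost alone. The mismatch that causes lock-in is offset exactly by the pull of neighboring contexts. For two modes, this is the moving wall familiar from magnetism (Schryer & Walker, 1974), with speed $2\eta_Ea\sqrt{D/\mu}$.

A general world need not admit explicit fronts or a comparison principle. We therefore study where training can stop. Call a state *stable* if the first variation of $\mathcal L$ vanishes there and the second variation is nonnegative.

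**Proposition 2** (Stable states are uniform)**.** *Assume (A1)–(A3) and let $\Omega$ be convex. Every stable state is constant, and is either a trap or a global minimizer of $\ell$.*

Next we specify the protection. Let $P(t,Y)$ be Lipschitz on $[0,T]\times\mathcal K$, with $\langle P,W\rangle\le0$ when $|W|=r_E$. Call $P$ *effective* if, from every trap $Y_0$, the shared model

$$\dot W=-\eta_E\nabla_W\ell+P(t,Y),\qquad\dot\phi=-\eta_P\nabla_\phi\ell \tag{7}$$

has loss below $\ell(Y_0)$ at time $T$. Any auxiliary objective with this property qualifies. Regression onto good coordinates is one example.

**Proposition 3** (Regression is effective)**.** *Assume (A1)–(A3). Let $(\widehat W,\widehat\phi)\in\mathcal K$ have smaller loss than every trap. For sufficiently large $\lambda$ and then $T$, the force induced by the penalty $\lambda\,\mathbb E|W\psi-\widehat W\psi|^2$ is effective.*

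Fix any $c_0\in\Omega$, and let $B=\{c\in\Omega:|c-c_0|<R\}$. A *pulse* applies $G=\mathbf 1_B(c)P(t,Y(c,t))$ for time $T$.

**Theorem 4.1** (Protection can be localized)**.** *Assume (A1)–(A3) and let $P$ be effective. There are $R,\epsilon,\gamma>0$, independent of $\Omega$ and $c_0$, with the following property. Let $\Omega$ be convex, and suppose that*

$$\|Y-Y_0\|_{L^2}^2\le\epsilon|B|\quad\text{for some trap }Y_0. \tag{8}$$

*After one pulse and one unit of unforced training,*

$$\mathcal L\le|\Omega|\,\ell(Y_0)-\tfrac{\gamma}{2}|B|. \tag{9}$$

The improvement in (9) is negligible as a fraction of the total loss. Proposition 2 turns it into an improvement in every context.

**Training rule.** Repeat the following two steps.

1. Run (5) with $G=0$ for one unit of time. Call the result $Y^j$.
2. If $Y^j$ satisfies (8), apply a pulse. Otherwise, draw a perturbation $\Xi_j$ and move to $Y^j+\Xi_j$ if this is a state with smaller loss.

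The perturbations are independent and identically distributed in $C^1(\overline\Omega)$. Their law must give positive probability to every nonempty open subset of some ball around zero. They can be arbitrarily small, and they are needed only to leave saddles. Small perturbations alone cannot move a model that sits at a local minimizer of $\ell$.

**Theorem 4.2** (Global recovery with a domain-independent budget)**.** *Assume (A1)–(A3) and let $P$ be effective. There are $R,\epsilon>0$ such that the following holds for every smooth bounded convex $\Omega\subset\mathbb R^k$, every $c_0\in\Omega$, and every initial state. The training rule applies at most $N$ pulses, so*

$$\mathcal C\le N\,T\,(2R)^k\sup|P|^2. \tag{10}$$

*Almost surely, $\mathcal L(Y^j)\to|\Omega|\,\ell_*$, and the distance in $H^1\times L^2$ from $Y^j$ to the set of constant global minimizers tends to zero.*

**Remark (what is recovered).** If the global minimizers are decision-sufficient, so is every limiting encoder, including in contexts that were never protected. Each limiting encoder is also the same in all contexts. A planner can therefore compare the codes $z$ of a current image and a goal image taken in different contexts. The protected fraction of the data is at most $(2R)^k/|\Omega|$.

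**Remark (strength and coverage).** The protection must be strong enough inside the patch. The theorem therefore agrees with the impossibility result of Anonymous (2027), which caps pointwise strength. It shows that coverage and budget per unit volume can tend to zero.

**Theorem 4.3** (When the budget must grow with the world)**.** *Assume (A1)–(A3).*

1. *Suppose that every continuous path in $\mathcal K$ from a trap $Y_0$ to a smaller loss reaches the level $\ell(Y_0)+H$. Starting at $Y_0$, a context-independent force can bring the flow (5) to a smaller loss only if $\mathcal C\ge4\eta_EH|\Omega|$.*
2. *Suppose that $\ell\ge\ell_*+H$ on a Borel set $\mathcal D\subset\mathcal K$, with $H>0$. Starting at a constant global minimizer, every force satisfies $|\{c:Y(c,t)\in\mathcal D\}|\le\mathcal C/(4\eta_EH)$ at all times, with or without accepted perturbations.*

**Remark (two failures, two prices).** On convex domains, lock-in costs a bounded amount to undo when the objective prefers the decision state. When the objective prefers the nuisance by a positive margin, the cost grows with volume. Theorem 4.2 also works in reverse. If early protection leaves a decision-sufficient model at a nonglobal minimum, a bounded local pull toward a nuisance optimum removes it everywhere.

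## 5 The Exact Boundary in a Homogeneous World

To isolate geometry, take two modes and a connected, noncompact, homogeneous Riemannian context space $M$. Write $w=(\sin\theta,\cos\theta)$, so that $p=\sin^2\theta$ is the local decision share. Let $a=\nu_n-\nu_d$ and $\mu=(\rho_d-\rho_n)^2>0$. We take the action gain as fitted and write the latent predictor's coefficient as $\rho_n+\omega(\rho_d-\rho_n)$. Relative to the nuisance solution,

$$\ell=-ap+\mu\big[p(1-p)+(\omega-p)^2\big].$$

A regression pull toward the decision mode, of bounded strength $v(c,t)\ge0$, gives

$$\partial_t\theta=2\eta_E\big[D\Delta\theta+(a-\mu+2\mu\omega)\sin\theta\cos\theta\big]+v\cos\theta,\qquad\partial_t\omega=2\eta_P(p-\omega). \tag{11}$$

States take values in $[0,\pi/2]\times[0,1]$, and in this section $\mathcal C=\iint v^2$. The locked state is $\theta=\omega=0$. In the shared model, both pure representations are stable when $|a|<\mu$. Define

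$$a_c(M)=\inf_\theta\frac{\int_MD|\nabla\theta|^2+\mu\,p(1-p)}{\int_Mp}, \tag{12}$$

where $\theta:M\to[0,\pi/2]$ ranges over nonzero Lipschitz functions with compact support.

**Theorem 5.1** (Exact boundary for finite budgets)**.** *For the flow (11), with any $\eta_E,\eta_P>0$:*

1. *If $a>a_c(M)$, one pulse of constant strength on a ball around a point $o$ recovers the decision mode from every initial state. There is $T_1$, and for each $\varepsilon>0$ there is $T_\varepsilon$, such that $p(c,t)\ge1-\varepsilon$ whenever $t\ge T_\varepsilon+T_1\operatorname{dist}(o,c)$.*
2. *If $a<a_c(M)$ and training starts in the locked state, every intervention satisfies*

$$\int_Mp(c,t)\,dc\le\frac{\mathcal C}{4\eta_E\,(a_c(M)-a)}\qquad\text{for all }t. \tag{13}$$

To compute the boundary, let $h$ be the Cheeger constant of $M$, the infimum of boundary area over volume among bounded smooth domains. Let $\lambda_0$ be the bottom of the spectrum of $-\Delta$ on $L^2(M)$. Set

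$$\Gamma(s)=\inf_{0<\alpha<1}\Big(\alpha\mu+\frac{Ds^2}{4\alpha}\Big)=\begin{cases}s\sqrt{D\mu},&Ds^2\le4\mu,\\ \mu+Ds^2/4,&Ds^2>4\mu.\end{cases}$$

**Theorem 5.2** (Geometry sets the boundary)**.**

$$\max\{\Gamma(h),\,D\lambda_0\}\le a_c(M)\le\Gamma\big(2\sqrt{\lambda_0}\big). \tag{14}$$

*Hence $a_c(M)=0$ if and only if $\lambda_0=0$, and $a_c(M)=\Gamma(h)$ whenever $\lambda_0=h^2/4$.*

Euclidean space has $\lambda_0=0$. Hyperbolic space has $h=k-1$ and $\lambda_0=h^2/4$ (Chavel, 1984). This gives (1).

**Remark (when history matters).** Exchanging the two modes reverses the sign of $a$. Both pure representations therefore resist every finite budget when $|a|<a_c$, and one of them can be overturned when $|a|>a_c$. In flat space this window closes for any mismatch $\mu$. With a spectral gap, the boundary of a repaired region stays comparable to its volume, and the window remains open. Its width does not depend on either learning rate.

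## 6 A Worked Example

Let $q,n,u$ be centered and orthonormal. Take $\psi=(q,n)$, drift $b=(\rho_dq+\beta u,\ \rho_nn)$, independent innovations of variances $\nu_d,\nu_n$, a scalar latent, and $g=(z,u)$. Then

$$\ell=\sum_{i\in\{d,n\}}w_i^2\big(\nu_i+(\rho_i-\phi_1)^2\big)+(\beta w_d-\phi_2)^2+\lambda_R(|w|^2-1)^2+\lambda_P|\phi|^2. \tag{15}$$

Suppose that $0<a<\mu$, $2\lambda_R>\nu_n$, and $\lambda_P>0$ is small. Every global minimizer then encodes only $q$, and a strict local minimizer encodes only $n$ (Section 8.8).

Start at the nuisance solution on a convex domain. Unprotected gradient flow stays there. By Theorem 4.3, any fixed budget spread uniformly fails once the domain is large enough. By Theorem 4.2, a fixed budget concentrated on one patch recovers $q$ in every context, on domains of every size.

## 7 Conclusion

When an encoder can vary with a tracked context, predictive training transports a repair from one context to its neighbors. In the model studied here, on convex domains, a bounded local budget overcomes every trap. For two modes on homogeneous spaces, an exact geometric threshold decides whether a finite budget suffices. These results suggest concentrating expensive supervision on a narrow range of conditions and letting the conditions drift gradually within trajectories.

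The analysis uses a population loss, a small-step limit, freely varying weights, and dynamics that are the same in every context. Theorem 4.2 assumes that stalls can be detected and gives no bound on training time. Nonconvex domains can support stable nonuniform states (Matano, 1979), so its proof does not extend to them. We do not decide the case $a=a_c$, and we have not tested the effect in deep pixel encoders.

## REFERENCES

Anonymous. When prediction chooses the representation: Learning dynamics and planning in world models. Under review at ICLR, 2027.

D. G. Aronson and H. F. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. *Advances in Mathematics*, 30, 1978.

N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *Journal de Mathématiques Pures et Appliquées*, 36, 1957.

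F. Caltagirone, S. Franz, R. G. Morris, and L. Zdeborová. Dynamics and termination cost of spatially coupled mean-field models. *Physical Review E*, 89, 2014.

R. G. Casten and C. J. Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. *Journal of Differential Equations*, 27, 1978.

I. Chavel. *Eigenvalues in Riemannian Geometry*. Academic Press, 1984.

D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.

S. Jimbo and Y. Morita. Stability of nonconstant steady-state solutions to a Ginzburg–Landau equation in higher space dimensions. *Nonlinear Analysis*, 22, 1994.

K. Khetarpal et al. A unifying framework for action-conditional self-predictive reinforcement learning. *arXiv:2406.02035*, 2024.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? *arXiv:2605.26379*, 2026.

S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory*, 57, 2011.

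S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*. CNRS, 1963.

H. Matano. Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publications of RIMS*, 15, 1979.

H. Matano, F. Punzo, and A. Tesei. Front propagation for nonlinear diffusion equations on the hyperbolic space. *Journal of the European Mathematical Society*, 17, 2015.

C. B. Muratov and X. Zhong. Threshold phenomena for symmetric-decreasing radial solutions of reaction-diffusion equations. *Discrete and Continuous Dynamical Systems*, 37, 2017.

E. Risler. Global convergence toward traveling fronts in nonlinear parabolic systems with a gradient structure. *Annales de l'Institut Henri Poincaré C*, 25, 2008.

N. L. Schryer and L. R. Walker. The motion of 180° domain walls in uniform dc magnetic fields. *Journal of Applied Physics*, 45, 1974.

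V. Sobal et al. Joint embedding predictive architectures focus on slow features. *arXiv:2211.10831*, 2022.

K. Takeuchi, T. Tanaka, and K. Kasai. A potential theory of general spatially-coupled systems via a continuum approximation. *arXiv:1301.5728*, 2013.

Y. Tang et al. Understanding self-predictive learning for reinforcement learning. In *International Conference on Machine Learning*, 2023.

C. Voelcker, T. Kastner, I. Gilitschenski, and A. Farahmand. When does self-prediction help? Understanding auxiliary tasks in reinforcement learning. *arXiv:2406.17718*, 2024.

A. Xu. Good views are not enough: Global counterexamples for Gaussian-regularized JEPAs. *arXiv:2611.12137*, 2026.

A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. A simple proof of threshold saturation for coupled vector recursions. In *IEEE Information Theory Workshop*, 2012.

X. Zhang et al. On the identifiability of controlled world models. *arXiv:2607.22430*, 2026.

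# 8 Proofs and Additional Theory

### 8.1 Preliminaries

Write $K=\sup_{\mathcal K}\|\nabla^2\ell\|_{\mathrm{op}}$.

**Critical values.** The gradient inequality of Łojasiewicz (1963) states that, near a critical point $Y_0$ of an analytic function, $|\ell-\ell(Y_0)|^\vartheta\le C|\nabla\ell|$ for some $\vartheta\in(0,1)$. Thus $\ell$ is locally constant on its compact critical set in $\mathcal K$, and has finitely many critical values. It follows that the set of traps is compact.

**The fitted predictor.** By (A2) and (A3), $\ell(W,\cdot)$ has a unique minimizer $\Phi(W)$ on $\{|\phi|\le r_P\}$, and it is interior. The implicit function theorem makes $\Phi$ smooth. Put $V(W)=\ell(W,\Phi(W))$. Strong convexity gives

$$|\phi-\Phi(W)|\le\kappa^{-1}|\nabla_\phi\ell(W,\phi)|. \tag{16}$$

**Existence and invariance.** Extend the reaction terms of (5), including any pulse, by composing them with the projection onto $\mathcal K$. They become globally Lipschitz on $L^2$. The linear part is self-adjoint and nonpositive. Standard semilinear theory (Henry, 1981) gives a unique global solution, continuous in $H^1\times L^2$. After the start of each pulse or unforced stretch, it is continuously differentiable in $L^2$, with $W(t)\in H^2$.

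Neumann diffusion does not increase the integral of a convex function of $W$. By (A3) and the sign condition on $P$, the reaction points inward wherever $|W|>r_E$. Hence $\int(|W|-r_E)_+^2$ is nonincreasing and stays zero. The same argument applies to $\phi$, so $\mathcal K$ is invariant.

By compactness, there is $\epsilon_0>0$ such that the unforced reaction has inward radial speed at least $\epsilon_0$ within distance $\epsilon_0$ of either face of $\mathcal K$. Repeat the last argument with the radii $r_E-\epsilon_0t$ and $r_P-\epsilon_0t$. After one unforced unit of time, the state takes values in

$$\mathcal K'=\{|W|\le r_E-\epsilon_0,\ |\phi|\le r_P-\epsilon_0\}. \tag{17}$$

**Energy.** Along (5), with $L^2$ norms,

$$\frac{d\mathcal L}{dt}=-\frac{\|\partial_tW\|^2-\langle G,\partial_tW\rangle}{\eta_E}-\frac{\|\partial_t\phi\|^2}{\eta_P}\le\frac{\|G\|^2}{4\eta_E}. \tag{18}$$

**Checking (A1)–(A3).** For the features listed in Section 3, compact support of $(x,u)$ gives (A1), and the ridge gives (A2). These features also make $r(z,u)=g-(\partial_zg)z$ bounded. Put $X=W\partial\psi\,b$ and $F=\phi g$. Then

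$$\langle\nabla_\phi\ell,\phi\rangle=2\mathbb E\langle F-X,F\rangle+2\lambda_P|\phi|^2\ge2\lambda_P|\phi|^2-C|W|^2,$$

$$\begin{aligned}\langle\nabla_W\ell,W\rangle&\ge2\mathbb E\langle X-F,X-F+\phi r\rangle+4\lambda_R\big(|WW^\top|^2-|W|^2\big)\\&\ge4\lambda_R\big(|W|^4/d-|W|^2\big)-C|\phi|^2.\end{aligned}$$

Choose $r_P$ to be a large fixed multiple of $r_E$, and then take $r_E$ large. This gives (A3).

### 8.2 Exact fronts

**Proof of Proposition 1.** Differentiating the normalized profile gives $\sqrt D\,\partial_cw_i=(\rho_i-\bar\rho)w_i$. Therefore

$$D\,\partial_c^2w_i=(\rho_i-\bar\rho)^2w_i-\sqrt D\,(\partial_c\bar\rho)\,w_i.$$

The first term cancels the mismatch in (6), and the projection removes the second. The right side of (6) is thus $-2\eta_E(I-ww^\top)\operatorname{diag}(\nu_i)w$, which is the time derivative of the profile. □

### 8.3 Stable states

**Proof of Proposition 2.** Stationarity in $\phi$ gives $\phi=\Phi(W)$. Stationarity in $W$ then gives $2D\Delta W=\nabla V(W)$ with the Neumann condition. Since $W$ is bounded, elliptic regularity makes it smooth on $\overline\Omega$. For $U\in H^1$, the second variation in the direction $(U,\Phi'(W)U)$ is

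$$Q(U)=\int_\Omega2D|\nabla U|^2+\nabla^2V(W)[U,U]\ \ge0.$$

Each $U_i=\partial_iW$ solves $2D\Delta U_i=\nabla^2V(W)U_i$. Let $\mathbf n$ be the outward normal and $\mathrm{II}\succeq0$ the second fundamental form of $\partial\Omega$. Integration by parts, followed by tangential differentiation of the Neumann condition, gives

$$\sum_iQ(U_i)=D\int_{\partial\Omega}\partial_{\mathbf n}|\nabla W|^2=-2D\int_{\partial\Omega}\sum_\alpha\mathrm{II}(\nabla W^\alpha,\nabla W^\alpha)\le0,$$

where $W^\alpha$ runs over the entries of $W$. Hence every $Q(U_i)$ is zero and the boundary integrand vanishes.

Since $U_i$ minimizes $Q$, it satisfies the natural boundary condition $\partial_{\mathbf n}U_i=0$. Near a boundary point farthest from the origin, $\mathrm{II}$ is positive definite. On this piece of the boundary, the tangential and normal derivatives of $W$ both vanish, so $U_i=0$. For $k=1$, the Neumann condition alone gives this.

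Extend $U_i$ by zero across that piece. The extension is locally $H^2$, satisfies $|\Delta U_i|\le C|U_i|$ on a connected open set, and vanishes on a nonempty open subset. A vector-valued function with these properties is identically zero, by unique continuation (Aronszajn, 1957). Thus $W$ and $\phi$ are constant. Constant variations give $\nabla\ell=0$ and $\nabla^2\ell\succeq0$. □

### 8.4 Effective and localized protection

**Proof of Proposition 3.** By orthonormality, the penalty equals $\lambda|W-\widehat W|^2$. Its force $P=-2\eta_E\lambda(W-\widehat W)$ satisfies the sign condition. If $2\lambda>K+K^2/\kappa$, a Schur complement shows that $\ell_\lambda=\ell+\lambda|W-\widehat W|^2$ is strongly convex on $\mathcal K$. Along (7), $\ell_\lambda$ therefore converges exponentially to its minimum on $\mathcal K$, uniformly in the initial point. This minimum is at most $\ell(\widehat W,\widehat\phi)$, which lies below the finitely many trap values. Since $\ell\le\ell_\lambda$, any large $T$ works. □

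**Proof of Theorem 4.1.** Let $Z(t)$ solve (7) from $Y_0$ on $[0,T]$, and continue it without force on $[T,T+1]$. The traps form a compact set, and $Z(T)$ depends continuously on $Y_0$. Hence there is $\gamma>0$, the same for all traps, with

$$\ell(Z(t))\le\ell(Y_0)-\gamma\qquad(T\le t\le T+1). \tag{19}$$

Below, $C$ depends only on $\ell,\mathcal K,P,T,D,\eta_E,\eta_P$.

Let $R\ge2$, $B^-=\{c\in\Omega:|c-c_0|<R-1\}$, and $S=B\setminus B^-$. By convexity, $B^-$ contains the image of $B$ under the dilation about $c_0$ with ratio $1-1/R$. Thus

$$|S|\le(k/R)\,|B|.$$

Choose a 1-Lipschitz function $\chi:\Omega\to[0,1]$ that equals $1$ on $B^-$ and $0$ outside $B$. Define

$$\widetilde Y=(\widetilde W,\widetilde\phi)=Y_0+\chi\,(Z-Y_0),\qquad E=Y-\widetilde Y.$$

The function $\widetilde Y$ takes values in $\mathcal K$. Outside $S$, its time derivative equals the reaction term of (5) evaluated at $\widetilde Y$. On $S$, the two differ by at most $C$. Also $|\nabla\widetilde W|\le C\mathbf 1_S$.

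Subtract the equations and test with $E$. The reaction is Lipschitz, and

$$2\langle\nabla W,\nabla W-\nabla\widetilde W\rangle\ge\|\nabla W\|^2-\|\nabla\widetilde W\|^2.$$

Consequently,

$$\frac12\frac d{dt}\|E\|^2+\eta_ED\|\nabla W\|^2\le C\|E\|^2+C|S|.$$

Put $e=\epsilon+k/R$ and assume $e\le1$. By (8) and Gronwall's inequality,

$$\sup_{t\le T+1}\|E\|^2+\int_0^{T+1}\|\nabla W\|^2dt\le Ce|B|.$$

Choose $t_*\in[T,T+1]$ with $\|\nabla W(t_*)\|^2\le Ce|B|$. Outside $B$ we have $\nabla\ell(\widetilde Y)=\nabla\ell(Y_0)=0$. Taylor's theorem and (19) therefore give, at time $t_*$,

$$\begin{aligned}\mathcal L-|\Omega|\ell(Y_0)&\le D\|\nabla W\|^2+\int_\Omega\big(\ell(\widetilde Y)-\ell(Y_0)\big)+C\int_B|E|+\frac K2\|E\|^2\\&\le-\gamma|B^-|+C|S|+C\sqrt e\,|B|\\&\le-(\gamma-C\sqrt e)\,|B|.\end{aligned}$$

Take $R$ large and $\epsilon$ small enough that $C\sqrt e\le\gamma/2$. The loss does not increase on $[t_*,T+1]$, which proves (9). □

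### 8.5 Global recovery and its converses

**Proof of Theorem 4.2.** Take $R,\epsilon,\gamma$ from Theorem 4.1, and decrease $\epsilon$ so that $K\epsilon<\gamma$.

*At most $N$ pulses occur.* Suppose that consecutive pulses are triggered by traps $Y_0$ and $Y_0'$. Outside pulses the loss never increases, so (9) still holds when the second is triggered. At that moment, Taylor's theorem at $Y_0'$ and (8) give

$$|\Omega|\ell(Y_0')-\tfrac K2\epsilon|B|\le\mathcal L\le|\Omega|\ell(Y_0)-\tfrac\gamma2|B|.$$

Thus $\ell(Y_0')<\ell(Y_0)$. There are only $N$ trap values, which proves the pulse count and (10).

*The iterates are precompact.* After the last pulse, the loss is nonincreasing and bounded below. Its decrease in each round therefore tends to zero. Two unforced solutions separate in $L^2$ by at most a factor $e^{Ct}$. Applying this to time shifts of one solution gives $\|\partial_tY(1)\|\le e^C\|\partial_tY(s)\|$ for $0<s\le1$, where time is measured from the start of the round. With (18),

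$$\|\partial_tY(1)\|^2\le C\big[\mathcal L(Y(0))-\mathcal L(Y(1))\big].$$

Hence the $L^2$ gradient of $\mathcal L$ at $Y^j$ tends to zero. In particular, $\Delta W^j$ is bounded in $L^2$. By Neumann elliptic estimates, $W^j$ is bounded in $H^2$ and precompact in $H^1$. By (16), $\phi^j-\Phi(W^j)\to0$ in $L^2$. Thus $(Y^j)$ is precompact. By (17), the iterates and their accumulation points take values in $\mathcal K'$.

*Accumulation points are stable.* Let $\mathcal O$ be an open ball around zero in $C^1$, of radius below $\epsilon_0$, all of whose nonempty open subsets have positive probability. Let $\mathcal S$ be the set of $\mathcal K'$-valued states $Y$ such that $\mathcal L(Y+\Xi)<\mathcal L(Y)$ for some $\Xi\in\mathcal O$. By continuity, each $Y\in\mathcal S$ has a neighborhood $\mathcal U$ among $\mathcal K'$-valued states, a nonempty open set $\mathcal O'\subset\mathcal O$, and a number $\iota>0$ such that

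$$\mathcal L(Y'+\Xi)\le\mathcal L(Y')-\iota\qquad(Y'\in\mathcal U,\ \Xi\in\mathcal O').$$

By separability, countably many such neighborhoods cover $\mathcal S$.

Fix one of them. The perturbation $\Xi_j$ is independent of the past. By the conditional Borel–Cantelli lemma, on the event that $Y^j\in\mathcal U$ infinitely often, almost surely infinitely many of those rounds have $\Xi_j\in\mathcal O'$. The loss would then tend to $-\infty$, which is impossible.

So, almost surely, no accumulation point lies in $\mathcal S$. Each accumulation point is then a local minimizer along every $C^1$ direction. These directions are dense in $H^1\times L^2$, and both variations are continuous there. Hence each accumulation point is stable.

*Conclusion.* By Proposition 2, each accumulation point is a trap or a constant global minimizer. A trap would eventually trigger another pulse, so only global minimizers remain. Precompactness and continuity of $\mathcal L$ give both limits. □

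**Proof of Theorem 4.3.** By (18), $\mathcal L(t)\le\mathcal L(0)+\mathcal C/(4\eta_E)$, and accepted perturbations preserve this bound.

In part 1, uniqueness keeps the state constant in $c$. To reach a smaller loss, $\mathcal L$ must at some time exceed $\mathcal L(0)$ by $H|\Omega|$.

In part 2, $\mathcal L(0)=|\Omega|\ell_*$, so $\mathcal L(t)-\mathcal L(0)\ge H\,|\{c:Y(c,t)\in\mathcal D\}|$. □

### 8.6 The exact boundary

A homogeneous manifold is complete and has bounded geometry. On $[0,\pi/2]\times[0,1]$, the reaction for $\theta$ in (11) is nondecreasing in $\omega$, and the reaction for $\omega$ is nondecreasing in $\theta$. This rectangle is invariant, and the comparison principle for cooperative systems applies to bounded subsolutions and supersolutions. Put $V(\theta)=\mu p(1-p)-ap$.

**Proof of Theorem 5.1, part 2.** We may assume $\mathcal C<\infty$. The solution starting from zero then lies in $H^1\times L^2$, and the calculation in (18) gives $\mathcal L(t)\le\mathcal C/(4\eta_E)$. Compactly supported Lipschitz functions are dense in $H^1(M)$, so (12) also bounds the quotient for $\theta(\cdot,t)$. Therefore

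$$\mathcal L(t)\ge\int_MD|\nabla\theta|^2+V(\theta)\ge(a_c-a)\int_Mp.\qquad\square$$

**Proof of Theorem 5.1, part 1.** We construct a seed that cannot shrink, show that it grows, and then create it with a pulse.

*A seed.* Since $a>a_c$, some compactly supported function has $\int D|\nabla\theta|^2+V(\theta)<0$. Let $O$ be a bounded smooth connected domain containing its support. Minimize this functional over $H_0^1(O)$. Since $V$ is even and $\pi$-periodic, replacing a minimizer by its distance to $\pi\mathbb Z$ gives a minimizer $\underline\theta$ with values in $[0,\pi/2]$. It is smooth on $\overline O$ and solves $2D\Delta\underline\theta=V'(\underline\theta)$.

As $V'(\pi/2)=0$, the strong maximum principle gives $\theta_1:=\max\underline\theta<\pi/2$. The minimum value is negative, so $V(\underline\theta)<0$ somewhere. Thus $p_1=\sin^2\theta_1$ satisfies $p_1>\max\{0,1-a/\mu\}$, and

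$$a-\mu+2\mu p>0\qquad\text{for all }p\ge p_1. \tag{20}$$

Extended by zero, $(\underline\theta,\sin^2\underline\theta)$ is a stationary subsolution of (11).

*The seed grows.* The unforced solution starting from this subsolution increases in time. It converges locally uniformly to a smooth stationary solution $(\theta_\infty,\sin^2\theta_\infty)$. The strong maximum principle gives $\theta_\infty>0$ everywhere.

We use the classical sliding argument. The identity component of the isometry group acts transitively on $M$. Consider its elements $\tau$ with $\underline\theta\circ\tau\le\theta_\infty$. They form a closed set containing the identity. For such a $\tau$, the inequality is strict outside $\tau^{-1}O$ by positivity, and strict inside by the strong maximum principle. Since $\underline\theta$ is continuous with compact support, the inequality persists for nearby isometries. The set is therefore also open, so it is the whole component. This gives $\theta_\infty\ge\theta_1$ everywhere.

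By (20), the spatially constant solution starting from $(\theta_1,p_1)$ increases to $(\pi/2,1)$. Comparison yields $\theta_\infty\equiv\pi/2$.

*A pulse creates the seed.* Choose $r$ with $O\subset B(o,r)$. Call a ball *seeded* if $\theta\ge\theta_1$ and $\omega\ge p_1$ on it. Fix $\theta_2\in(\theta_1,\pi/2)$ and a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B(o,r)$ and is supported in $B(o,r+1)$. Apply $v=U$ on $B(o,r+1)$ during $[0,T]$, where

$$U\cos\theta_2\ge\theta_2\big(1+2\eta_ED\|\Delta\chi\|_\infty\big)+\eta_E\mu.$$

Since $a>0$, the pair $(\min\{t,1\}\theta_2\chi,\ 0)$ is then a subsolution, and it starts below every initial state. Hence $\theta\ge\theta_2$ on $B(o,r)$ for $1\le t\le T$. On that ball,

$$\omega(T)\ge\big(1-e^{-2\eta_P(T-1)}\big)\sin^2\theta_2,$$

which exceeds $p_1$ for large $T$. So $B(o,r)$ is seeded at time $T$.

*Linear speed.* If $B(c,r)$ is seeded at time $t$, the state dominates an isometric copy of the subsolution. By the locally uniform convergence above, there is $T_1$, independent of $c$, such that $B(c,r+1)$ is seeded from time $t+T_1$ on. In particular, $B(c',r)$ is then seeded whenever $\operatorname{dist}(c,c')\le1$.

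Induction along a geodesic shows that $B(c,r)$ is seeded at time $T+T_1\lceil\operatorname{dist}(o,c)\rceil$. After a further delay depending only on $\varepsilon$, the same convergence keeps $p(c,\cdot)\ge1-\varepsilon$. □

### 8.7 Geometric bounds

**Proof of Theorem 5.2.** Write $I(\theta)$ for the numerator in (12). Since $\theta^2\ge p$, we have $I\ge D\lambda_0\int p$.

For the Cheeger bound, note that $|\nabla p|=2\sqrt{p(1-p)}\,|\nabla\theta|$. For any $s\ge\sqrt{\mu/D}$, the arithmetic–geometric mean inequality gives

$$D|\nabla\theta|^2+\mu p(1-p)\ge Ds|\nabla p|-(Ds^2-\mu)\,p.$$

The coarea formula gives $\int|\nabla p|\ge h\int p$. Hence $a_c\ge Dsh-Ds^2+\mu$. The choice $s=\max\{\sqrt{\mu/D},h/2\}$ yields $a_c\ge\Gamma(h)$.

For the upper bound, fix $\alpha\in(0,1)$ and a nonzero, compactly supported Lipschitz function $f\ge0$. For $s>0$, define

$$\theta_s=\arctan\big((f/s)^{1/\alpha}\big),\qquad p_s=\sin^2\theta_s.$$

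Where $f>0$,

$$|\nabla\theta_s|^2=p_s(1-p_s)\frac{|\nabla f|^2}{\alpha^2f^2},\qquad s\,\partial_sp_s=-\frac2\alpha p_s(1-p_s).$$

By scaling, $\int_0^\infty p_s\,s\,ds=C_\alpha f^2$, where $0<C_\alpha<\infty$ because $\alpha<1$. Integration by parts in $s$ then gives

$$\int_0^\infty p_s(1-p_s)\,s\,ds=\alpha C_\alpha f^2.$$

Integrate the inequality $a_c\int_Mp_s\le I(\theta_s)$ against $s\,ds$ and divide by $C_\alpha$:

$$a_c\int_Mf^2\le\frac D\alpha\int_M|\nabla f|^2+\alpha\mu\int_Mf^2.$$

Taking the infimum of the Rayleigh quotient over $f$ gives $a_c\le\alpha\mu+D\lambda_0/\alpha$. Taking the infimum over $\alpha$ gives $a_c\le\Gamma(2\sqrt{\lambda_0})$. The two stated consequences follow from (14). □

### 8.8 The worked example

First set $\lambda_P=0$ in (15). Since $a>0$,

$$\ell\ge\nu_d|w|^2+\lambda_R(|w|^2-1)^2.$$

Equality at the minimum of the right side requires $w_n=0$, $w_d^2=1-\nu_d/(2\lambda_R)$, and $\phi=(\rho_d,\beta w_d)$. These two points are the global minimizers, and every minimizing sequence approaches them.

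The point $w_d=0$, $w_n^2=1-\nu_n/(2\lambda_R)$, $\phi=(\rho_n,0)$ is also critical. Its Hessian in the direction $(\dot w,\dot\phi)$ is

$$2(\mu-a)\dot w_d^2+2(\beta\dot w_d-\dot\phi_2)^2+8\lambda_Rw_n^2\dot w_n^2+2w_n^2\dot\phi_1^2,$$

which is positive definite because $a<\mu$. At the global minimizers, the Hessian is

$$2(\mu+a)\dot w_n^2+2(\beta\dot w_d-\dot\phi_2)^2+8\lambda_Rw_d^2\dot w_d^2+2w_d^2\dot\phi_1^2,$$

which is also positive definite.

By the implicit function theorem, each of these points continues to a locally unique strict minimizer for small $\lambda_P>0$. The decision solutions remain the only global minimizers, since global minimizers form a minimizing sequence for the unridged loss as $\lambda_P\to0$. The loss is invariant under $w_n\mapsto-w_n$ and under $(w_d,\phi_2)\mapsto-(w_d,\phi_2)$. Local uniqueness therefore keeps $w_n=0$ at the decision solutions and $w_d=0$ at the nuisance solution. The latter is a strict nonglobal local minimizer, so it has a barrier $H>0$. □
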